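\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{cor}{\sc Corollary}[section]
\newtheorem{defn}{\sc Definition}[section]
\newtheorem{example}{\sc Example}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{\bf Strategy-proof Mechanisms on Multiple-crossing and Connected-choice Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A buyer has a continuous and monotone, possibly non-quasilinear, preference over bundles $(t,q)$ of a payment and an allocation. Goswami showed that, on a rich single-crossing domain, a mechanism with finite range is strategy-proof if and only if it is monotone and its indirect preference correspondence is continuous. We relax both single-crossing and finiteness. In a rich $k$-crossing domain, indifference curves of distinct preferences meet at most $k$ times, and any $k+1$ increasing bundles are indifferent under a preference that depends continuously on them. On such a domain, a locally bounded mechanism with arbitrary range is strategy-proof if and only if it satisfies the two axioms and is strategy-proof on each of countably many sets that cover the domain. The last condition is automatic if the range is countable. With any number of goods, the two axioms suffice for countable ranges on every compact domain that has connected choice in the sense of Kartik and Kleiner. For finite ranges and a weaker monotonicity axiom, connected choice is necessary and sufficient for the characterization, and compactness is not needed.
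\end{abstract}

\section{Introduction}

A seller faces one buyer whose preference is private information. A mechanism assigns to each preference a bundle $(t,q)$, where $t\geq 0$ is a payment and $q$ is an allocation. The mechanism is strategy-proof if no preference strictly prefers the bundle assigned to another. Preferences are continuous and monotone, but they need not be quasilinear or smooth.

Goswami (2024a) studies this problem for $q\in[0,1]$ on rich single-crossing domains. In such a domain, indifference curves of distinct preferences meet at most once, and any two increasing bundles lie on a common indifference curve. The preferences $\theta q-t^2$, $\theta>0$, are an example. Theorems 3.1 and 3.2 of that paper say that a mechanism with finite range is strategy-proof if and only if it is monotone and its indirect preference correspondence is continuous. The proof uses the linear order that single-crossing induces on the domain, and passes from one bundle of the range to the next.

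Now take the preferences $\int_0^q e^{\alpha+\beta r}dr-t^2$, where both $\alpha$ and $\beta$ are private. Indifference curves can cross twice, and the domain is two dimensional. It contains pairs of preferences with no third preference between them, so one cannot argue along single-crossing paths. We show that the characterization holds here nevertheless. Since there is no order, monotonicity is stated in terms of willingness to pay. On a rich single-crossing domain our two axioms are implied by Goswami's. We prove the following.

\begin{enumerate}
\item Consider a rich $k$-crossing domain, for any $k\geq1$. Richness includes a continuity requirement, which is automatic for $k=1$. A monotone mechanism with a continuous indirect preference correspondence is strategy-proof as soon as it is strategy-proof on each of countably many sets that cover the domain (Theorem \ref{thm:arbitrary}). These sets are arbitrary, and so is the range. In particular, the two axioms alone suffice when the range is countable. Goswami's Theorem 3.2 is the case of $k=1$ and finite range.

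\item With any number of goods, the two axioms suffice for countable ranges on every compact domain with \emph{connected choice} (Theorem \ref{thm:countable}). This property, due to Kartik and Kleiner (2026), asks that the preferences with a given unique best bundle in a finite menu form a connected set. On closed domains of linear preferences it is also necessary (Proposition \ref{prop:linear}).

\item For finite ranges, monotonicity can be weakened to a condition that we call envy-monotonicity. Among all domains, those on which envy-monotonicity and continuity imply strategy-proofness for every finite range are exactly those with connected choice (Theorem \ref{thm:finite}).
\end{enumerate}

Section \ref{sec:pre} contains definitions and examples. Section \ref{sec:sp} states the results, in order of increasing size of the range, and Section \ref{sec:con} concludes. Appendix 1 develops the topology of the domains, and Appendix 2 contains the proofs for Section \ref{sec:sp}.

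\subsection{Related Literature}

Goswami (2024b) extends the single-crossing characterization to closed countable ranges with finitely many limit points. Our monotonicity axiom follows Kazumura et al.\ (2020). They adapt the weak monotonicity of Bikhchandani et al.\ (2006) to non-quasilinear preferences, and characterize strategy-proofness under richness conditions on the type space. For quasilinear preferences, Saks and Yu (2005) show that weakly monotone allocation rules with finite range are implementable on convex domains. Ashlagi et al.\ (2010) show that convexity is essentially necessary for this when lotteries are allowed. Proposition \ref{prop:linear} is a counterpart of their converse for mechanisms whose indirect utility is continuous.

Outside single-crossing, the closest work is Kartik and Kleiner (2026), who ask when local incentive constraints are sufficient. Their Proposition 1, which extends Carroll (2012), allows any range but requires \emph{convex} choice. The domains of Example \ref{ex:exp} with $k\geq2$ have convex choice under no continuous parametrization. Their Proposition 2 shows that local constraints suffice for all mechanisms with \emph{finite} range exactly when there is connected choice and indifferences are thin. Kumar et al.\ (2021) characterize the sufficiency of local constraints for finite type graphs. Our Theorem \ref{thm:finite} is an analogue of Proposition 2 of Kartik and Kleiner, and its counterexample is in the spirit of theirs. It has different axioms and needs no condition on indifferences. Our main additions are the passage to infinite ranges without convex choice, and the proof that rich $k$-crossing domains have connected choice.

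Chen et al.\ (2022) study signaling with double-crossing preferences and a one dimensional type. The indifference curves of a rich $k$-crossing domain resemble the $n$-parameter families of Tornheim (1950). Lemmas \ref{lem:count} and \ref{lem:anchor} adapt two classical devices for such families and for Chebyshev systems: counting a tangency twice, and producing a nonnegative function by merging pairs of zeros (see Karlin and Studden, 1966). The use of nested continua that avoid countably many sets, one at a time, goes back to Sierpi\'nski (1918).

\section{Preliminaries}\label{sec:pre}

There are $m\geq1$ goods, and the set of bundles is $\Z=[0,\infty[\,\times[0,1]^m$. A bundle $(t,q)$ \emph{weakly dominates} $(t',q')$ if $t\leq t'$ and $q_j\geq q'_j$ for all $j$. It \emph{dominates} $(t',q')$ if in addition the two bundles differ. The bundle $\bar z=(0,1,\ldots,1)$ dominates all others. The strict and indifference parts of a preference $R$ are $P$ and $I$, those of $R'$ are $P'$ and $I'$, and so on. We write $IC(R,x)=\{y\mid yIx\}$.

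\begin{defn}
A {\bf CM preference} is a complete and transitive relation $R$ on $\Z$ with closed upper and lower contour sets, such that $xPy$ whenever $x$ dominates $y$. A {\bf domain} $\D$ is a nonempty set of CM preferences, with the topology generated by the sets $\{R\in\D\mid xPy\}$, $x,y\in\Z$.
\end{defn}

For a bundle $a$ and a finite set $B\subseteq\Z$, let
\[C(a,B)=\{R\in\D\mid aPb\text{ for all }b\in B\}.\]
We count the empty set as connected.

\begin{defn}[Kartik and Kleiner, 2026]
A domain has {\bf connected choice} if every $C(a,B)$ is connected.
\end{defn}

Whenever we speak of crossings, $m=1$. We then write $(t,q)<(t',q')$ if $t<t'$ and $q<q'$. A \emph{chain} is a nonempty finite set of bundles that is totally ordered by $<$. A chain of $n$ bundles, listed in increasing order, is regarded as a point of $\Z^n$.

\begin{defn}\label{def:k}
Let $k\geq1$. A domain $\D$ is {\bf $k$-crossing} if indifference sets of two distinct preferences in $\D$ have at most $k$ bundles in common. It is a {\bf rich $k$-crossing domain} if in addition
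\begin{enumerate}
\item[(a)] for every chain $X$ of $k+1$ bundles there is a preference $\rho(X)\in\D$, necessarily unique, under which all bundles of $X$ are indifferent; and
\item[(b)] the map $\rho$ is continuous.
\end{enumerate}
\end{defn}

Goswami's rich single-crossing domains are the $1$-crossing domains that satisfy (a). By Theorem A.1 and Lemma 3.2 of Goswami (2024a), such a domain has a linear order $\prec$, isomorphic to that of the real line, such that
\begin{equation}\label{eq:order}
\text{if $x<y$ and $xIy$, then $xP'y$ for all $R'\prec R$, and $yP'x$ for all $R'\succ R$.}
\end{equation}
Two bundles that are not ordered by $<$ are ranked alike by all CM preferences. Hence the nontrivial sets $\{R\mid xPy\}$ are exactly the open rays, and our topology is the order topology. Moreover, for $x<y$ we have $\rho(\{x,y\})\prec R$ if and only if $yPx$, and $\rho(\{x,y\})\succ R$ if and only if $xPy$. These conditions are open in $(x,y)$, so (b) holds. Thus Definition \ref{def:k} with $k=1$ is Goswami's definition.

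\begin{prop}\label{prop:connected}
Every rich $k$-crossing domain has connected choice.
\end{prop}

\begin{proof}
This is a special case of Lemma \ref{lem:cells} in Appendix 1.
\end{proof}

\subsection{Examples of Domains}

Following Grandmont (1978), say that $R''$ is \emph{between} $R$ and $R'$ if $xPy$ and $xP'y$ together imply $xP''y$.

\begin{example}[A rich $k$-crossing domain]\label{ex:exp}
Fix $k\geq1$ and an increasing homeomorphism $g$ of $[0,\infty[$, such as $g(t)=t^2$. For each polynomial $p$ of degree at most $k-1$, let $R_p$ be represented by
\[\int_0^q e^{p(r)}dr-g(t).\]
Appendix 1 shows that these preferences form a rich $k$-crossing domain. It also shows that, for $k\geq2$, the domain contains two preferences with no third member between them.

Convex choice means that the domain is parametrized by a convex set in such a way that every $C(a,B)$ corresponds to a convex subset. The preferences along a segment are then between those at its ends. For the pair above, a continuous parametrization would map a segment onto two points of a Hausdorff space, which is impossible.\hfill$\square$
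\end{example}

\begin{example}[Convex sets of utility functions]\label{ex:convex}
Suppose that $\D$ consists of the preferences represented by a convex set of utility functions. For $u,u'$ in this set, the preference represented by $(1-\lambda)u+\lambda u'$ depends continuously on $\lambda\in[0,1]$, and each strict comparison holds on an interval of values of $\lambda$. So any two preferences lie in a compact subdomain with connected choice, and $\D$ itself has connected choice.\hfill$\square$
\end{example}

\begin{example}[Thick indifferences]\label{ex:thick}
Take the utility $\theta_1\min\{q,\frac12\}+\theta_2\max\{q-\frac12,0\}-t$, where $(\theta_1,\theta_2)$ runs along the two segments from $(1,1)$ to $(2,1)$ to $(2,2)$. Every utility difference is monotone along this path, so the domain is compact and has connected choice. The bundle $(0,0)$ is strictly preferred to $(1,\frac12)$ at the start of the path, but the two are indifferent on the whole second segment. Thus indifferences are not thin in the sense of Kartik and Kleiner (2026).\hfill$\square$
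\end{example}

\section{Strategy-proof Mechanisms in $\D$}\label{sec:sp}

A \emph{mechanism} is a function $F=(t,q):\D\to\Z$, and $Rn(F)$ is its range. It is \emph{strategy-proof on} $S\subseteq\D$ if $F(R)\,R\,F(R')$ for all $R,R'\in S$, and \emph{strategy-proof} if this holds for $S=\D$. It is \emph{locally bounded} if each preference has a neighborhood on which $t$ is bounded.

\begin{defn}
A mechanism $F$ is {\bf monotone} if, for all $R,R'\in\D$ and $\tau\geq0$,
\[(\tau,q(R'))\,P\,F(R)\ \Longrightarrow\ (\tau,q(R'))\,P'\,F(R).\]
It is {\bf envy-monotone} if this is required only for $\tau=t(R')$, that is, if $F(R')\,P\,F(R)$ implies $F(R')\,P'\,F(R)$.
\end{defn}

Monotonicity says that, starting from $F(R)$, the preference $R'$ is willing to pay at least as much for $q(R')$ as $R$ is. For linear preferences $\theta\cdot q-t$ it follows from the familiar inequality $(\theta'-\theta)\cdot(q(\theta')-q(\theta))\geq0$.

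\begin{defn}
The {\bf indirect preference correspondence} of $F$ is $V^F(R)=IC(R,F(R))$. It is {\bf continuous} if, for every bundle $x$, the sets $\{R\mid x\,P\,F(R)\}$ and $\{R\mid F(R)\,P\,x\}$ are open.
\end{defn}

These axioms pass to subdomains. We first compare them with the axioms of Goswami (2024a), which are the hypotheses of the next lemma, and then record that they are necessary.

\begin{lemma}\label{lem:compare}
Let $\D$ be a rich single-crossing domain.
\begin{enumerate}
\item[(a)] If $R\prec R'$ implies that $F(R)=F(R')$ or $F(R)<F(R')$, then $F$ is monotone.
\item[(b)] If, for every monotone sequence $R^n\to R$, the bundles $F(R^n)$ converge to a bundle in $IC(R,F(R))$, then $V^F$ is continuous.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:necessary}
Let $F$ be a strategy-proof mechanism on any domain. Then $F$ is monotone. If $F$ is also locally bounded, then $V^F$ is continuous.
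\end{theorem}

Both proofs are in Appendix 2.

\subsection{Strategy-proofness when $Rn(F)$ is Finite}

\begin{theorem}\label{thm:finite}
Let $\D$ be any domain and let $l\geq2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $C(a,B)$ is connected whenever $\#B\leq l-1$.
\item[(ii)] Every envy-monotone mechanism $F$ with continuous $V^F$ and $\#Rn(F)\leq l$ is strategy-proof.
\end{enumerate}
Consequently, envy-monotonicity and continuity characterize strategy-proofness among mechanisms with finite range if and only if $\D$ has connected choice.
\end{theorem}

\begin{proof}
See Appendix 2.
\end{proof}

By Proposition \ref{prop:connected} and Lemma \ref{lem:compare}, this already contains Goswami's Theorem 3.2. Envy-monotonicity is too weak for infinite ranges.

\begin{example}
Take the preferences $\theta q-t$ with $\theta\in[1,2]$. Let $\theta_n=2-1/n$ and $z_n=(\theta_n^2/4,\theta_n/2)$, so that $z_n$ gives utility $(\theta^2-(\theta-\theta_n)^2)/4$. Assign to each $\theta<2$ a bundle $z_n$ for which $\theta_n$ is nearest to $\theta$, and assign $(0,\frac12)$ to $\theta=2$. The indirect utility is continuous. Every $\theta<2$ gains by reporting $2$, and no other misreport is profitable. Since $\theta=2$ strictly prefers $(0,\frac12)$ to every $z_n$, the mechanism is envy-monotone.\hfill$\square$
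\end{example}

\subsection{Strategy-proofness when $Rn(F)$ is Countable}

\begin{theorem}\label{thm:countable}
Let $\D$ be a compact domain with connected choice. If $F$ is monotone, $V^F$ is continuous and $Rn(F)$ is countable, then $F$ is strategy-proof.
\end{theorem}

\begin{proof}
See Appendix 2, where this is proved together with Theorem \ref{thm:arbitrary}.
\end{proof}

The range need not be closed or bounded. Strategy-proofness concerns two preferences at a time, so it is enough that any two preferences lie in a compact subdomain with connected choice. The conclusion therefore holds on all domains of Examples \ref{ex:convex} and \ref{ex:thick}.

The necessity of connected choice in Theorem \ref{thm:finite} refers to envy-monotonicity. For closed domains of linear preferences it persists under the stronger axiom.

\begin{prop}\label{prop:linear}
Let $\Theta$ be a nonempty, relatively closed subset of $]0,\infty[^m$, and let $\D$ consist of the preferences $\theta\cdot q-t$, $\theta\in\Theta$. The following are equivalent:
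\begin{enumerate}
\item[(i)] $\Theta$ is convex;
\item[(ii)] $\D$ has connected choice;
\item[(iii)] every monotone $F$ with continuous $V^F$ and finite range is strategy-proof;
\item[(iv)] every monotone $F$ with continuous $V^F$ and countable range is strategy-proof.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix 2.
\end{proof}

\subsection{Strategy-proofness when $Rn(F)$ is Arbitrary}

For uncountable ranges a third condition is needed. Example 3.3 of Goswami (2024a) takes the preferences $\theta q-t$ and $F(\theta)=((\theta-1)/3,\theta-1)$ on $[1,2]$. Extended by constants to all $\theta>0$, this mechanism satisfies both axioms and is not strategy-proof.

\begin{defn}
A mechanism is {\bf piecewise strategy-proof} if $\D$ is the union of countably many sets on each of which the mechanism is strategy-proof.
\end{defn}

The pieces need not be open, connected or measurable, and nothing is required of misreports across pieces. Every mechanism with countable range is piecewise strategy-proof, with the pieces $F^{-1}(z)$.

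\begin{theorem}\label{thm:arbitrary}
Let $\D$ be a rich $k$-crossing domain, $k\geq1$. If $F$ is monotone and piecewise strategy-proof and $V^F$ is continuous, then $F$ is strategy-proof. For locally bounded mechanisms the three conditions are also necessary.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:necessary}. For sufficiency, suppose that some assigned bundle is envied, and raise its payment slightly to obtain a bundle $c$. The preferences that are indifferent between $c$ and their own bundle separate those that prefer $c$ from those that prefer their own bundle. For all but countably many small increases, we construct a connected set that meets both sides and avoids the separating set. See Appendix 2 for the details.
\end{proof}

\begin{cor}
Let $\D$ be a rich $k$-crossing domain, let $F$ be monotone and let $V^F$ be continuous. Suppose that there is a countable set $S\subseteq\Z$ such that every $R$ with $F(R)\notin S$ has a neighborhood $O$ with $F(R)\,R\,F(R')$ for all $R'\in O$. Then $F$ is strategy-proof. In particular, $F$ is strategy-proof if $Rn(F)$ is countable.
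\end{cor}

\begin{proof}
By Lemma \ref{lem:top}, $\D$ has a countable base $\{O_j\}$. It is covered by the sets $F^{-1}(z)$, $z\in S$, and the sets $\{R\in O_j\mid F(R)\,R\,F(R')\text{ for all }R'\in O_j\}$. The mechanism is strategy-proof on each of them.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

The characterization by monotonicity and continuity does not depend on an order on the domain. For countable ranges it holds on rich domains with any fixed number of crossings, and on compact domains with connected choice. With several buyers, strategy-proofness is a condition on each buyer's mechanism at fixed reports of the others, so the results apply buyer by buyer.

We leave two questions open. One is whether Theorem \ref{thm:countable} holds without compactness. The other is to identify all domains on which monotonicity, rather than envy-monotonicity, gives the characterization. Proposition \ref{prop:linear} settles this only for closed domains of linear preferences.

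\appendix
\section{Appendix 1}

For $z=(t,q)$ and $r\in[0,1]$, put
\[z[r]=(t+r,(1-r)q),\qquad z[-r]=(1-r)z+r\bar z.\]
The path $r\mapsto z[r]$ is continuous on $[-1,1]$, and $z[0]=z$. If $z\neq\bar z$, then $z[r]$ dominates $z[r']$ whenever $r<r'$. For every $z$ and $r>0$, all bundles near $z$ dominate $z[r]$ and are weakly dominated by $z[-r]$.

We often use the following consequence of continuity of preferences. If a connected set of bundles contains one bundle strictly better than $c$ and one strictly worse, then it contains a bundle indifferent to $c$.

\begin{lemma}\label{lem:top}
Every domain is Hausdorff and has a countable base. The set $\{(R,x,y)\mid xPy\}$ is open in $\D\times\Z\times\Z$.
\end{lemma}

\begin{proof}
Let $xPy$. Then $x[\varepsilon]\,P\,y[-\delta]$ for some $\varepsilon,\delta>0$. Every $R'$ with $x[\varepsilon]\,P'\,y[-\delta]$ strictly prefers all bundles in a fixed neighborhood of $x$ to all bundles in a fixed neighborhood of $y$. This proves openness.

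Similarly, there are bundles $x',y'$ with rational coordinates such that $x$ weakly dominates $x'$, $y'$ weakly dominates $y$, and $x'Py'$. So the comparisons of rational bundles generate the topology.

If $R\neq R'$, then, after exchanging the two if necessary, $xRy$ and $yP'x$ for some $x,y$. For small $\varepsilon>0$ we have $x\,P\,y[\varepsilon]$ and $y[\varepsilon]\,P'\,x$. These comparisons define disjoint neighborhoods of $R$ and $R'$.
\end{proof}

A \emph{cell at} $c\in\Z$ is an open set of the form
\[\{R\in\D\mid cPb\text{ for all }b\in B,\ \ b'Pc\text{ for all }b'\in B'\},\]
where $B$ and $B'$ are finite. It is \emph{one-sided} if $B'=\emptyset$, in which case it is $C(c,B)$.

\begin{lemma}\label{lem:shrink}
Let $U$ be a cell at $c$ and let $R',R''\in U$. Let $K\subseteq\Z$ be compact, possibly empty, with $cP'z$ and $cP''z$ for all $z\in K$. Then there is a cell $U'$ at $c$ that contains $R'$ and $R''$, such that $\cl U'\subseteq U$ and $cPz$ for all $R\in U'$ and $z\in K$. If $U$ is one-sided, $U'$ can be taken one-sided.
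\end{lemma}

\begin{proof}
Let $B$ and $B'$ define $U$. Each $z\in B\cup K$ differs from $\bar z$. Choose $z^+=z[-\varepsilon_z]$, $\varepsilon_z>0$, that is still strictly worse than $c$ under $R'$ and $R''$. Since $z^+$ weakly dominates a neighborhood of $z$, there is a finite $K_0\subseteq K$ such that each bundle of $K$ is weakly dominated by $z^+$ for some $z\in K_0$. For $b'\in B'$ choose $b'^-=b'[\varepsilon]$, $\varepsilon>0$, that is still strictly better than $c$ under $R'$ and $R''$.

Let $U'$ be the cell defined by $\{z^+\mid z\in B\cup K_0\}$ and $\{b'^-\mid b'\in B'\}$. If $R\in\cl U'$, then $c\,R\,b^+\,P\,b$ for $b\in B$ and $b'\,P\,b'^-\,R\,c$ for $b'\in B'$, so $R\in U$. The other assertions hold by construction.
\end{proof}

In the remaining lemmas of this appendix, $m=1$ and $\D$ is a rich $k$-crossing domain.

\begin{lemma}\label{lem:curve}
Let $c\neq\bar z$ and $\gamma=IC(R,c)$. Then $\gamma=\{(f(q),q)\mid q\in J\}$, where $J$ is a nondegenerate interval with a least element and $f$ is continuous and strictly increasing. The least point of $\gamma$ has $t=0$ or $q=0$. A greatest point, if there is one, has $q=1$.
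\end{lemma}

\begin{proof}
No point of $\gamma$ dominates another, so $<$ orders $\gamma$ totally. If $x<y$ lie on $\gamma$, then every horizontal or vertical segment across the rectangle with corners $x$ and $y$ meets $\gamma$. So both projections of $\gamma$ are intervals. Thus $f$ is an increasing bijection between intervals, and hence continuous. Since $\gamma$ is closed, it has a least point.

Let $(t,q)\in\gamma$. If $q<1$, then for $q'$ slightly above $q$ the bundle $(t,q')$ is strictly better than $c$ and $(t+1,q')$ is strictly worse, so $q'\in J$. If $t>0$ and $q>0$, then for $q'$ slightly below $q$ the bundle $(0,q')$ is strictly better and $(t,q')$ is strictly worse, so $q'\in J$. One of the two cases applies to $c$.
\end{proof}

We call the least and greatest points of $\gamma$ its \emph{endpoints}, and its other points \emph{interior}. For a chain $A\neq\{\bar z\}$ with $\#A\leq k+1$, let $\D_A$ be the set of preferences in $\D$ under which all bundles of $A$ are indifferent. An \emph{$A$-cell} is the intersection of $\D_A$ with a cell at some $a\in A$. The choice of $a\in A$ does not matter.

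\begin{lemma}\label{lem:cells}
Every $A$-cell is connected. In particular, every cell is connected.
\end{lemma}

\begin{proof}
We use downward induction on $\#A$. If $\#A=k+1$, then $\D_A$ is a single point. Let $d=k+1-\#A\geq1$ and fix $a\in A$.

\smallskip
\noindent{\bf Step 1: $\D_A$ is connected.}
If $\#A\geq2$, let $x<x'$ be consecutive elements of $A$, and consider all tuples with $x<y_1<\dots<y_d<x'$. If $A=\{a\}$, consider all tuples with $a<y_1<\dots<y_d$ when the allocation of $a$ is less than $1$, and all tuples with $y_1<\dots<y_d<a$ otherwise. In each case the tuples form a convex set. By Lemma \ref{lem:curve}, the curve $IC(R,a)$ of every $R\in\D_A$ contains such a tuple. So $\D_A$ is the image of a convex set under the continuous map $(y_1,\ldots,y_d)\mapsto\rho(A\cup\{y_1,\ldots,y_d\})$.

\smallskip
\noindent{\bf Step 2: local coordinates.}
Let $R\in\D_A$ and $b\in IC(R,a)\setminus A$. Choose distinct bundles $y_1=b,y_2,\ldots,y_d$ in $IC(R,a)\setminus A$. For small $\varepsilon>0$ the map
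\[\varphi(r)=\rho(A\cup\{y_1[r_1],\ldots,y_d[r_d]\}),\qquad r\in\,]-\varepsilon,\varepsilon[^d,\]
is defined and continuous, and $\varphi(0)=R$. Its image is
\[O=\{R'\in\D_A\mid y_i[-\varepsilon]\,P'\,a\,P'\,y_i[\varepsilon]\text{ for all }i\}.\]
Indeed, the image lies in $O$ by dominance. Conversely, each $R'\in O$ is indifferent between $a$ and some $y_i[r_i]$ for every $i$, and then $R'=\varphi(r)$ by uniqueness. Thus $O$ is an open neighborhood of $R$ in $\D_A$, and it is arbitrarily small for small $\varepsilon$.

The preference $\varphi(r)$ strictly prefers $a$ to $b$ exactly when $r_1<0$, and $b$ to $a$ exactly when $r_1>0$. So each of the sets $\{R'\in O\mid aP'b\}$ and $\{R'\in O\mid bP'a\}$ is connected and has $R$ in its closure.

\smallskip
\noindent{\bf Step 3: adding one comparison.}
Let $U'$ be a connected $A$-cell and let $U=\{R\in U'\mid aPb\}$. We show that $U$ is connected. The argument for the comparison $bPa$ is the same, and together with Step 1 this covers all $A$-cells.

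If $b\in A$, then $U$ is empty. Otherwise let $H=\{R\in U'\mid aIb\}$. Either $H$ is empty, or $A\cup\{b\}$ is a chain and $H$ is an $(A\cup\{b\})$-cell. So $H$ is connected by the induction hypothesis.

Suppose that $U$ is the disjoint union of nonempty relatively open sets $U_1$ and $U_2$, and put $H_i=H\cap\cl U_i$. The closure of $U_i$ in $U'$ is $U_i\cup H_i$. Since $U'$ is connected, both $H_1$ and $H_2$ are nonempty. For $R\in H$, take $O\subseteq U'$ as in Step 2. The connected set $O\cap U$ lies in one $U_i$ and has $R$ in its closure. Hence $R$ belongs to exactly one $H_i$. So $H_1$ and $H_2$ partition $H$ into nonempty closed sets, a contradiction.

\smallskip
A cell at $c\neq\bar z$ is a $\{c\}$-cell, and in particular $\D$ is connected. A cell at $\bar z$ is empty or equal to $\D$.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $c=(t_c,q_c)$ with $t_c>0$. Any two preferences lie in a cell at $c$ with compact closure. In particular, $\D$ is locally compact.
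\end{lemma}

\begin{proof}
Let $f$ and $f'$ describe the two indifference curves through $c$, as in Lemma \ref{lem:curve}. Suppose that $q_c<1$. Both functions are defined just above $q_c$ and decrease strictly to $t_c$ as $q\downarrow q_c$. Choosing $q_k>\dots>q_1>q_c$ successively close enough to $q_c$, we find numbers
\[t_c<l_1<u_1<\dots<l_k<u_k\quad\text{with}\quad f(q_i),f'(q_i)\in\,]l_i,u_i[.\]
The cell $\{R\mid (l_i,q_i)\,P\,c\,P\,(u_i,q_i)\text{ for all }i\}$ contains both preferences. It lies in the image of the compact set $\prod_i[l_i,u_i]$ under the continuous map $(t_1,\ldots,t_k)\mapsto\rho(\{c,(t_1,q_1),\ldots,(t_k,q_k)\})$. If $q_c=1$, both functions are defined just below $1$ and increase strictly to $t_c>0$, and the same construction is made below $c$.
\end{proof}

Let $\gamma$ and $\gamma'$ be indifference curves, other than $\{\bar z\}$, of distinct $R,R'\in\D$. They have at most $k$ common points. Each arc of $\gamma$ without common points is, under $R'$, entirely better or entirely worse than $\gamma'$. A common point is \emph{touching} if it is interior to $\gamma$ and the two adjacent arcs of $\gamma$ are both better or both worse.

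\begin{lemma}\label{lem:count}
If there are $j$ common points, of which $i$ are touching, then $j+i\leq k$.
\end{lemma}

\begin{proof}
Choose a chain $X\subseteq\gamma'$ of $k+1$ bundles that contains all common points, and let $w\in X\setminus\gamma$. Around each touching point $y$ choose a closed arc of $\gamma$, with $y$ in its interior, such that these arcs are disjoint and contain no other common point. In $X$, replace $y$ by $y[\varepsilon]$ if the ends of its arc are worse than $w$ under $R'$, and by $y[-\varepsilon]$ if they are better. For small $\varepsilon>0$ the result is a chain $X_\varepsilon$, and $R''=\rho(X_\varepsilon)$ tends to $R'$ as $\varepsilon\to0$.

So for small $\varepsilon$ we have $R''\neq R$, and $R''$ compares the ends of each arc with $w$ as $R'$ does. By construction it compares $y$ with $w$ in the opposite way. Thus $IC(R'',w)$ meets each of the $i$ arcs at least twice, and it contains the other $j-i$ common points. Hence $2i+(j-i)\leq k$.
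\end{proof}

The next lemma provides a substitute for a small Maskin monotonic transformation.

\begin{lemma}\label{lem:anchor}
Let $k\geq2$, let $c=(t_c,q_c)$ with $t_c>0$, and let $O$ be a neighborhood of $R^*\in\D$. Call a bundle $(t,q)\in IC(R^*,c)$ \emph{exceptional} if $t=0$, or $q=q_c$, or $q$ is rational. There is $R^{**}\in O$ such that $cP^{**}z$ for every non-exceptional bundle $z\in\Z$ with $cR^*z$.
\end{lemma}

\begin{proof}
Let $\gamma=IC(R^*,c)$. If $k$ is even, let $A=Y$ consist of $c$ and $k/2-1$ other points of $\gamma$, the latter interior and with rational allocations. If $k$ is odd, let $A=Y\cup\{e\}$, where $e$ is an endpoint of $\gamma$ and $Y$ consists of $(k-1)/2$ interior points. We choose them so that $c\in A$ and the points of $Y\setminus\{c\}$ have rational allocations. In both cases, all points of $A$ and all endpoints of $\gamma$ are exceptional.

Fix $w\in\gamma\setminus A$, and $\varepsilon>0$ such that each $w[-r]$, $0\leq r\leq\varepsilon$, is ordered by $<$ relative to $A$ as $w$ is. By local compactness, $R^*$ has an open neighborhood $O'$ whose closure is compact and contained in $O\cap\{R\mid w[-\varepsilon]\,P\,c\}$.

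For each $y\in Y$ choose interior points $y^n\neq y$ of $\gamma$ with $y^n\to y$, and call the closed arc of $\gamma$ from $y$ to $y^n$ \emph{short}. For large $n$, the short arcs are disjoint and avoid $w$ and $A\setminus Y$, and $A_n=A\cup\{y^n\mid y\in Y\}$ is a chain of $k$ bundles. Also, the path
\[r\mapsto\rho(A_n\cup\{w[-r]\}),\qquad 0\leq r\leq\varepsilon,\]
is defined. It starts at $R^*$ and ends outside $O'$. So at some $r>0$ it passes through a point $R^n$ of the boundary of $O'$. Then $R^n\neq R^*$ and $cP^nw$.

The curve $IC(R^n,c)$ meets $\gamma$ in the $k$ points of $A_n$. By Lemma \ref{lem:count} there is no other common point and none is touching. So, as we move along $\gamma$ from $w$, the comparison with $c$ under $R^n$ is reversed on entering a short arc and restored on leaving it. Hence $cR^nz$ for all $z\in\gamma$ outside the short arcs.

A subsequence of $R^n$ converges to some $R^{**}$ on the boundary of $O'$. Then $R^{**}\in O$ and $R^{**}\neq R^*$. Weak comparisons are preserved in the limit, so all bundles of $A$ are indifferent under $R^{**}$, and $cR^{**}z$ for all $z\in\gamma$. Therefore every interior point of $\gamma$ that lies on $IC(R^{**},c)$ is touching. The points of $A$ contribute at least $k-1$ to the sum $j+i$ of Lemma \ref{lem:count}. A further interior common point would add $2$, so there is none. Thus $cP^{**}z$ for every non-exceptional $z\in\gamma$.

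Finally, if $cP^*z$, the segment from $z$ to $\bar z$ meets $\gamma$ at a bundle that dominates $z$. So $cP^{**}z$ in this case too.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{ex:exp}]
Let $(t_0,q_0)<\dots<(t_k,q_k)$ and $J_i=[q_{i-1},q_i]$. These bundles are indifferent under $R_p$ if and only if
\begin{equation}\label{eq:moments}
\int_{J_i}e^{p}=g(t_i)-g(t_{i-1}),\qquad i=1,\ldots,k.
\end{equation}
If $p$ and $p'$ give the same $k$ integrals, then $p-p'$ vanishes in the interior of every $J_i$, so $p=p'$. Thus the domain is $k$-crossing, and distinct polynomials give distinct preferences.

Next suppose that intervals $J_i^n$ converge to $J_i$, and that the integrals of $e^{p_n}$ over $J_i^n$ converge to positive finite limits. We claim that $\{p_n\}$ is bounded. Otherwise, along a subsequence, $\|p_n\|\to\infty$ and $p_n/\|p_n\|$ converges uniformly on $[0,1]$ to a nonzero polynomial $\pi$ of degree at most $k-1$. The $i$th integral tends to infinity if $\max_{J_i}\pi>0$, and to zero if $\max_{J_i}\pi<0$. So $\pi\leq0$ on $[q_0,q_k]$, and $\pi$ has a zero in every $J_i$. A zero shared by two of these intervals is a local maximum, and so is a multiple zero. Hence $\pi$ has at least $k$ zeros counted with multiplicity, a contradiction.

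For fixed intervals, $p\mapsto(\int_{J_i}e^p)_i$ is a continuous injection from a $k$-dimensional space to $]0,\infty[^k$. Its image is open by invariance of domain, and relatively closed by the claim. So it is onto, and \eqref{eq:moments} always has a solution. By the claim and uniqueness, the solution depends continuously on the chain. Since $p\mapsto R_p$ is continuous, the domain is rich.

Now let $k\geq2$, and let $p_1$ have $k-1$ simple zeros in $]0,1[$. Suppose that $R_p$ is between $R_0$ and $R_{p_1}$. Comparing $(0,q)$ with $(t,q')$ for all $t$ shows that, for each interval $J=[q,q']$, the integral $\int_Je^p$ lies weakly between the length $|J|$ and $\int_Je^{p_1}$. Shrinking $J$, we see that $p$ lies pointwise between $0$ and $p_1$. So $p$ vanishes at the zeros of $p_1$, and $p=\lambda p_1$ with $\lambda\in[0,1]$. Since $p_1$ changes sign, there is a nondegenerate $J$ with $\int_Je^{p_1}=|J|$. For $0<\lambda<1$, Jensen's inequality gives $\int_Je^{\lambda p_1}<|J|$. Hence $\lambda\in\{0,1\}$.
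\end{proof}

\section{Appendix 2}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
(a) Let $x=(\tau,q(R'))$ and $x\,P\,F(R)$. If $x$ and $F(R)$ are not ordered by $<$, all CM preferences rank them alike. If $F(R)<x$, then $q(R)<q(R')$, so $R\prec R'$. By \eqref{eq:order}, $\rho(\{F(R),x\})\prec R\prec R'$, and therefore $x\,P'\,F(R)$. The case $x<F(R)$ is symmetric.

(b) Suppose that $x\,P\,F(R)$, but $F(R^n)\,R^n\,x$ along a sequence $R^n\to R$. Pass to a monotone subsequence. Then $F(R^n)\to z$ with $z\,I\,F(R)$, so $xPz$. By Lemma \ref{lem:top}, $x\,P^n\,F(R^n)$ for large $n$, a contradiction. The set $\{R\mid F(R)\,P\,x\}$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Let $(\tau,q(R'))\,P\,F(R)$. Since $F(R)\,R\,F(R')$, we have $\tau<t(R')$. Hence $(\tau,q(R'))\,P'\,F(R')\,R'\,F(R)$, and $F$ is monotone.

The set $\{R\mid F(R)\,P\,x\}$ is the union of the open sets $\{R\mid zPx\}$ over $z\in Rn(F)$. Now let $x\,P\,F(R)$, and let $O$ be a neighborhood of $R$ such that $K=\cl F(O)$ is compact. Then $x\,P\,F(R)\,R\,z$ for all $z\in K$. By Lemma \ref{lem:top} and compactness, all $R'\in O$ near $R$ satisfy $xP'z$ for all $z\in K$. In particular they satisfy $x\,P'\,F(R')$.
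\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
(i)$\Rightarrow$(ii). Suppose that $F$ satisfies the hypotheses of (ii) and is not strategy-proof. Then for some $a=F(R^*)$ the open set $W=\{R\mid a\,P\,F(R)\}$ is nonempty. For $R\in W$ let
\[B(R)=\{b\in F(W)\mid aPb\},\]
and note that $F(R)\in B(R)$. Choose $R^0\in W$ such that $B=B(R^0)$ is maximal under inclusion, and put $C=C(a,B)$. Since $a\notin B$, we have $\#B\leq l-1$, so $C$ is connected. It contains $R^0\in W$. By envy-monotonicity it also contains $R^*$, which is not in $W$.

We obtain a contradiction by showing that $W\cap C$ is closed in $C$. If $R\in W\cap C$, then $B(R)=B$ by maximality, so $F(R)\in B$. Let $R\in C\cap\cl(W\cap C)$. Since $B$ is finite, $R\in\cl F^{-1}(b)$ for some $b\in B$. The open set $\{R'\mid F(R')\,P'\,b\}$ is disjoint from $F^{-1}(b)$, so it does not contain $R$. Thus $a\,P\,b\,R\,F(R)$, and $R\in W$.

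\smallskip
(ii)$\Rightarrow$(i). Suppose that $\#B\leq l-1$ and that $C(a,B)$ is the disjoint union of nonempty open sets $U_1$ and $U_2$. We may assume that $B\neq\emptyset$, because $C(a,\emptyset)=C(a,\{a[1]\})$. Choose $a'=a[\varepsilon]$ with $\varepsilon>0$ so small that $C(a',B)$ meets both $U_1$ and $U_2$, and let $T=U_1\cap C(a',B)$. Define $F(R)=a'$ for $R\in T$, and let $F(R)$ be an $R$-best bundle of $B$ otherwise. Then $\#Rn(F)\leq l$.

Every preference weakly prefers its own bundle to all of $B$. So if $F(R')\,P\,F(R)$, then $R'\in T$ and $F(R)\in B$, and hence $F(R')\,P'\,F(R)$. Thus $F$ is envy-monotone.

If $R\in\cl T$, then $a\,P\,a'\,R\,b$ for all $b\in B$, and $R\notin U_2$. So $\cl T\subseteq U_1$, and the open sets $U_1$ and $\D\setminus\cl T$ cover $\D$. On the first, $F$ selects a best bundle of $B\cup\{a'\}$, and on the second it selects a best bundle of $B$. By Theorem \ref{thm:necessary}, $V^F$ is continuous on each, and therefore on $\D$. However, a preference in $U_2\cap C(a',B)$ gains by reporting a preference in $T$. So (ii) fails.

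The last assertion of the theorem now follows from Theorem \ref{thm:necessary}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:countable} and \ref{thm:arbitrary}]
In both theorems $F$ is piecewise strategy-proof. After subdividing the pieces, we can write $\D=\bigcup_nD_n$, where $F$ is strategy-proof on $D_n$ and $M_n=\cl F(D_n)$ is compact. Then
\begin{equation}\label{eq:piece}
F(R)\,R\,z\quad\text{for all }R\in D_n\text{ and }z\in M_n.
\end{equation}
Suppose, towards a contradiction, that $a=(t_a,q_a)=F(R^*)$ and $a\,P^0\,F(R^0)$. For $s\geq0$ write $a^s=(t_a+s,q_a)$.

We define a countable set $Z_0$ of bundles. For Theorem \ref{thm:countable}, let $Z_0=Rn(F)$. For Theorem \ref{thm:arbitrary}, let $Z_0$ consist of all $(t,q)\in Rn(F)$ such that $t=0$, or $q=q_a$, or $q$ is rational. No bundle of $F(D_n)$ dominates another, so distinct bundles of $F(D_n)$ differ in both coordinates. Hence this set is also countable.

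\smallskip
\noindent{\bf Step 1: choice of the payment.}
Let $\{O_j\}$ be a countable base of $\D$. Call $s>0$ \emph{bad for} $(n,j)$ if both of the following hold:
\begin{itemize}
\item some $R\in O_j$ satisfies $a^s\,R\,z$ for all $z\in M_n\cup\{F(R)\}$;
\item no $R\in O_j$ satisfies $a^s\,P\,z$ for all $z\in M_n\cup\{F(R)\}$.
\end{itemize}
If the first statement holds for $s$, then the second fails for every smaller number. So at most one $s$ is bad for each pair $(n,j)$. Likewise, for each $z\in Z_0$ at most one $s$ satisfies $a^sI^*z$. We can therefore fix a small $s>0$ that is bad for no pair, such that $c=a^s$ satisfies $c\,P^0\,F(R^0)$ and
\begin{equation}\label{eq:generic}
IC(R^*,c)\cap Z_0=\emptyset.
\end{equation}
Partition $\D$ into
\[W=\{R\mid c\,P\,F(R)\},\qquad N=\{R\mid c\,I\,F(R)\},\qquad W'=\{R\mid F(R)\,P\,c\}.\]
The sets $W$ and $W'$ are open, $R^0\in W$, and $R^*\in W'$.

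\smallskip
\noindent{\bf Step 2: there is $R^{**}\in W'$ with $c\,P^{**}\,F(R)$ for all $R\in N$.}
Let $R\in N$. For $0\leq s'<s$ we have $a^{s'}\,P\,F(R)$, and so $a^{s'}\,P^*\,F(R)$ by monotonicity. Letting $s'\uparrow s$ gives $c\,R^*\,F(R)$. There are three cases.

In Theorem \ref{thm:countable}, this comparison is strict by \eqref{eq:generic}, and we take $R^{**}=R^*$.

In Theorem \ref{thm:arbitrary} with $k=1$, we also take $R^{**}=R^*$. Indeed, if $c\,I^*\,F(R)$, then $c$ and $F(R)$ are indifferent under the distinct preferences $R$ and $R^*$. So $F(R)=c$. But then $c\in Z_0$, contrary to \eqref{eq:generic}.

In Theorem \ref{thm:arbitrary} with $k\geq2$, we apply Lemma \ref{lem:anchor} with $O=W'$. By \eqref{eq:generic}, no bundle of $Rn(F)$ is exceptional.

\smallskip
\noindent{\bf Step 3: a countable cover of $N$.}
The set $\{z\mid cP^{**}z\}$ is open in $\Z$, so it is a union of compact sets $L_1,L_2,\ldots$. Enumerate the pairs $(n,h)$ by $i=1,2,\ldots$, and for the $i$th pair put
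\[K_i=M_n\cap L_h,\qquad N_i=\{R\in N\cap D_n\mid F(R)\in K_i\}.\]
By Step 2, $N=\bigcup_iN_i$.

Every open set $U$ that meets $N_i$ contains some $R'\in W$ with $cP'z$ for all $z\in K_i$. To see this, take $R\in U\cap N_i$ and $j$ with $R\in O_j\subseteq U$. By \eqref{eq:piece} and $c\,I\,F(R)$, we have $cRz$ for all $z\in M_n\cup\{F(R)\}$. Since $s$ is not bad for $(n,j)$, some $R'\in O_j$ satisfies $cP'z$ for all $z\in M_n\cup\{F(R')\}$, as required.

\smallskip
\noindent{\bf Step 4: nested cells.}
We construct cells $U_0,U_1,\ldots$ at $c$, each containing $R^{**}$ and meeting $W$, such that $\cl U_0$ is compact and
\[\cl U_i\subseteq U_{i-1},\qquad U_i\cap N_i=\emptyset\qquad(i\geq1).\]
For Theorem \ref{thm:countable}, let $U_0=\D=C(c,\emptyset)$, and keep all cells one-sided. For Theorem \ref{thm:arbitrary}, obtain $U_0$ from Lemma \ref{lem:compact}, applied to $R^0$ and $R^{**}$.

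Suppose that $U_{i-1}$ is given. If it does not meet $N_i$, apply Lemma \ref{lem:shrink} to $R^{**}$ and any $R'\in U_{i-1}\cap W$, with $K=\emptyset$. If it meets $N_i$, apply that lemma to $R^{**}$ and the preference $R'\in U_{i-1}\cap W$ from Step 3, with $K=K_i$. In the second case, every preference in the new cell strictly prefers $c$ to all of $K_i$. No $R\in N_i$ does so, because $F(R)\in K_i$ and $c\,I\,F(R)$. In both cases the new cell $U_i$ has the required properties.

\smallskip
\noindent{\bf Step 5: the contradiction.}
Each $U_i$ is connected, by connected choice or by Lemma \ref{lem:cells}. So $G=\bigcap_i\cl U_i$ is a decreasing intersection of compact connected subsets of a Hausdorff space, and is therefore connected. It lies in every $U_i$, so it does not meet $N$. Thus $G\subseteq W\cup W'$.

The set $G$ contains $R^{**}\in W'$. The compact sets $(\cl U_i)\setminus W'$ are nonempty and decreasing, so $G$ also contains a point outside $W'$, and this point lies in $W$. Hence the disjoint open sets $W$ and $W'$ disconnect $G$, a contradiction.
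\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Comparisons of bundles define all open half-spaces of parameters, so $\D$ is homeomorphic to $\Theta$. By Example \ref{ex:convex} and Theorem \ref{thm:countable}, (i) implies (ii) and (iv). By Theorem \ref{thm:finite}, (ii) implies (iii), and clearly so does (iv). It remains to show that (iii) fails when $\Theta$ is not convex.

In that case, some point on a segment between two points of $\Theta$ has a neighborhood disjoint from $\Theta$. So there are affine coordinates $(\xi,\eta)\in\mathbb{R}\times\mathbb{R}^{m-1}$ in which $\Theta$ contains points $x=(-\alpha,0)$ and $y=(\beta,0)$ with $\alpha,\beta>0$, and misses the box $\{|\xi|\leq1,\ \|\eta\|\leq1\}$. Here $\|\cdot\|$ is the maximum norm. Let $e(\eta)$ be a signed unit coordinate vector with $e(\eta)\cdot\eta=\|\eta\|$. If $m=1$, read $\|\eta\|=0$ and $e(\eta)=0$.

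Fix an integer $n>\alpha$, and for $r\geq0$ put
\begin{align*}
g^+(r)&=\min\{n,\lfloor nr\rfloor\},&h^+(r)&=1+\textstyle\int_0^rg^+,\\
g^-(r)&=\min\{n,\lfloor nr\rfloor+1\},&h^-(r)&=\textstyle\int_0^rg^-.
\end{align*}
Then $h^+=h^-$ on $[1,\infty[$. To $\theta=(\xi,\eta)\in\Theta$, with $r=\|\eta\|$, assign the affine function
\[\ell_\theta(\xi',\eta')=\pm\frac{\xi'}{2n}+h^\pm(r)+g^\pm(r)\,\bigl(e(\eta)\cdot\eta'-r\bigr),\]
where the sign is $+$ if $\xi\geq0$ and $-$ otherwise. Since $g^\pm$ are step functions with finitely many steps, only finitely many affine functions occur. For small $\lambda>0$ and large $T$, the identity
\[\theta'\cdot q(\theta)-t(\theta)=\tfrac12\textstyle\sum_j\theta'_j-T+\lambda\,\ell_\theta(\theta')\qquad\text{for all }\theta'\in\mathbb{R}^m,\]
read in the original coordinates, therefore defines a mechanism $F$ with finite range in $\Z$.

The function $\ell_\theta(\theta)=|\xi|/(2n)+h^\pm(\|\eta\|)$ is continuous on $\Theta$, because $\xi=0$ implies $\|\eta\|>1$ there. So $V^F$ is continuous.

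For monotonicity it suffices to show that $\Delta=(\nabla\ell_{\theta'}-\nabla\ell_\theta)\cdot(\theta'-\theta)\geq0$ for all $\theta,\theta'\in\Theta$. Let $r=\|\eta\|$ and $r'=\|\eta'\|$, and let $g,g'\geq0$ be the values of $g^\pm$ used at $\theta$ and $\theta'$. The $\eta$ coordinates contribute to $\Delta$ the amount
\[g'\,(r'-e(\eta')\cdot\eta)+g\,(r-e(\eta)\cdot\eta')\ \geq\ (g'-g)(r'-r).\]
If $\theta$ and $\theta'$ use the same sign, this is nonnegative and the $\xi$ coordinate contributes nothing. Otherwise we may assume that $\xi<0\leq\xi'$, and then
\[\Delta\ \geq\ \frac{\xi'-\xi}{n}+\bigl(g^+(r')-g^-(r)\bigr)(r'-r).\]
The last product is negative only if $r<r'<1$ and $\lfloor nr\rfloor=\lfloor nr'\rfloor$. In that case it exceeds $-1/n$, while $\xi'-\xi>2$ because $\Theta$ misses the box. So $F$ is monotone.

Finally, $\ell_y(x)=1-\alpha/(2n)>\alpha/(2n)=\ell_x(x)$. Thus $x$ gains by reporting $y$, and $F$ is not strategy-proof.
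\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Ashlagi, I., M. Braverman, A. Hassidim and D. Monderer (2010). Monotonicity and implementability. \emph{Econometrica} 78, 1749--1772.
\item Bikhchandani, S., S. Chatterji, R. Lavi, A. Mu'alem, N. Nisan and A. Sen (2006). Weak monotonicity characterizes deterministic dominant-strategy implementation. \emph{Econometrica} 74, 1109--1132.
\item Carroll, G. (2012). When are local incentive constraints sufficient? \emph{Econometrica} 80, 661--686.
\item Chen, C.-H., J. Ishida and W. Suen (2022). Signaling under double-crossing preferences. \emph{Econometrica} 90, 1225--1260.
\item Goswami, M. P. (2024a). Optimal strategy-proof mechanisms on single-crossing domains. arXiv:2412.11113.
\item Goswami, M. P. (2024b). Strategy-proof selling: a geometric approach. arXiv:2406.12279.
\item Grandmont, J.-M. (1978). Intermediate preferences and the majority rule. \emph{Econometrica} 46, 317--330.
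\item Karlin, S. and W. J. Studden (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Kartik, N. and A. Kleiner (2026). Convex choice. arXiv:2406.19063, version of October 2026.
\item Kazumura, T., D. Mishra and S. Serizawa (2020). Mechanism design without quasilinearity. \emph{Theoretical Economics} 15, 511--544.
\item Kumar, U., S. Roy, A. Sen, S. Yadav and H. Zeng (2021). Local-global equivalence in voting models: a characterization and applications. \emph{Theoretical Economics} 16, 1195--1220.
\item Saks, M. and L. Yu (2005). Weak monotonicity suffices for truthfulness on convex domains. \emph{Proceedings of the 6th ACM Conference on Electronic Commerce}, 286--293.
\item Sierpi\'nski, W. (1918). Un th\'eor\`eme sur les continus. \emph{T\^ohoku Mathematical Journal} 13, 300--303.
\item Tornheim, L. (1950). On $n$-parameter families of functions and associated convex functions. \emph{Transactions of the American Mathematical Society} 69, 457--467.
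\end{list}

\end{document}
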